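# A short proof of the limit law for an order-statistics estimator of a support curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gijbels and Peng estimate the boundary of the support of a bivariate density from three order statistics in a thin strip. Their main theorem states that the self-normalized error has a centred normal limit. This paper gives a short derivation of the limit law. The error is a scale-invariant rational function of three variables, so the ordinary central limit theorem and one gradient suffice. The statement in the March 1999 version of their paper needs a correction: two examples satisfy all its hypotheses and violate its conclusion. Under those same hypotheses (locally uniform power behaviour of the density at the boundary, Lipschitz conditions, and rate conditions on the tuning parameters), we prove asymptotic normality with the stated variance around an explicit deterministic centring. This gives the centred limit in exactly the cases where it is true.

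*AMS subject classification.* Primary 62G20; secondary 62G30, 62G32.

*Key words.* Aitken extrapolation, Asymptotic bias, Delta method, Endpoint estimation, Order statistics, Support curve.

## 1 Introduction

The upper edge of a cloud of points is the object of interest in image analysis and in the estimation of production frontiers. How well it can be estimated depends on how the density behaves at the edge. See Härdle, Park and Tsybakov (1995) and Hall, Nussbaum and Stern (1997).

Gijbels and Peng (1999), called GP below, keep the observations in a shrinking vertical strip and apply to them the endpoint estimator of Dekkers and de Haan (1989). Their main result, Theorem 3.2, is a normal limit for this estimator. Their argument uses a functional limit theorem for a tail empirical process and inverts it by Vervaat's lemma. It then expands the index estimator of Pickands (1975) and inserts the result into a second expansion. We know of no other proof. All references to GP are to the March 1999 manuscript, which we have not been able to compare with the journal version.

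The closest related results do not cover this setting. Dekkers and de Haan (1989) sample from a fixed distribution. Daouia, Florens and Simar (2010, Theorem 2.5) obtain the same limit variance for monotone frontiers, but condition on a fixed event $\{X\le x\}$. Daouia, Gardes and Girard (2013) allow a shrinking window, but require a twice differentiable conditional distribution whose oscillation over the window is negligible.

The model is that of GP. The pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent with a common density $f$ such that

$$f(x,y)=0\qquad\text{for } y>g(x),\tag{1.1}$$

$$f(x,y)=a(x,y)\,\{g(x)-y\}^{\alpha(x)}\left\{1+O\big((g(x)-y)^{\beta(x)}\big)\right\}\qquad\text{as } y\uparrow g(x),\tag{1.2}$$

with $a>0$, $\alpha>-1$ and $\beta>0$. The target is $g(x_0)$. The remainder in (1.2) is understood to be uniform for $x$ near $x_0$, as it is when GP integrate it over the strip.

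Our proof starts from an identity: the self-normalized error equals

$$\frac{V_2^2-V_1V_4}{(V_2-V_1)(V_4-2V_2+V_1)},$$

where $V_1,V_2,V_4$ are the depths of the three order statistics below $g(x_0)$, in any unit. The index estimator has disappeared. In the limit the depths form a geometric progression, so the numerator vanishes and the gradient can be read off. No convergence of processes and no inversion lemma is needed.

The ingredients are classical. The identity is the $\Delta^2$ formula of Aitken (1926), and formulas of the same shape are used for the Weibull location parameter; see Zanakis (1979). Transforming to uniform or exponential order statistics is the usual device for a fixed distribution; see Rényi (1953), Dekkers and de Haan (1989) and Reiss (1989). The contribution here is to combine them in the shrinking strip and to control the bias that the strip creates.

That bias is not always negligible, and **the centred limit is false in the generality stated by GP**. We therefore keep their hypotheses, prove the limit law with the correct centring, and give a necessary and sufficient condition for dropping the centring. The second assertion of their theorem holds unchanged.

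Section 2 contains the definitions and the identity, Section 3 the theorems and proofs, and Section 4 the counterexamples.

## 2 Definition of the estimators

We use GP's conditions, with their labels.

**Condition A.**

- A1. $g>0$.
- A2. $g$ is continuous.
- A3. $g$ has a Lipschitz derivative.
- A4. $\alpha$, $\beta$ and $a$ are Lipschitz.

Let $L_\alpha\ge0$ be the Lipschitz constant of $\alpha$, and $L_2\ge0$ that of $a$ in its second argument. Write

$$g_0=g(x_0),\quad a_0=a(x_0,g_0),\quad \alpha_0=\alpha(x_0),\quad \beta_0=\beta(x_0),\quad \rho=1+\alpha_0,\quad r=2^{1/\rho}.$$

For a bandwidth $h=h_n$, put $Z_i=Y_i\mathbf 1\{|X_i-x_0|\le h\}$, with order statistics $Z_{n,1}\le\dots\le Z_{n,n}$. The *maximum estimator* of $g_0$ is $Z_{n,n}$. For a positive integer $m=m(n)<n/4$, the *endpoint estimator* is

$$\hat g_n=Z_{n,n-m}+\frac{Z_{n,n-m}-Z_{n,n-2m}}{2^{-\hat\gamma_n}-1},\qquad 2^{-\hat\gamma_n}=\frac{Z_{n,n-2m}-Z_{n,n-4m}}{Z_{n,n-m}-Z_{n,n-2m}}.\tag{2.1}$$

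Its self-normalized error is

$$T_n=\frac{\hat g_n-g_0}{Z_{n,n-m}-Z_{n,n-2m}}.$$

These may be defined arbitrarily when a denominator vanishes, an event whose probability will tend to zero.

Throughout, $j$ ranges over $\{1,2,4\}$. Define a unit of depth and the three depths by

$$t=\left(\frac{\rho\, m}{2a_0nh}\right)^{1/\rho},\qquad V_j=\frac{g_0-Z_{n,n-jm}}{t}.$$

Substitution in (2.1) gives

$$T_n=\frac{V_2-V_1}{V_4-2V_2+V_1}-\frac{V_1}{V_2-V_1}=\frac{V_2^2-V_1V_4}{(V_2-V_1)(V_4-2V_2+V_1)}=:\Phi(V_1,V_2,V_4).\tag{2.2}$$

The function $\Phi$ is unchanged when its arguments are multiplied by a common factor. It is smooth near $(1,r,r^2)$, where its numerator vanishes, so

$$\Phi(1,r,r^2)=0,\qquad \nabla\Phi(1,r,r^2)=\frac{(-r^2,\;2r,\;-1)}{(r-1)^3}.\tag{2.3}$$

The population counterparts $q_j$ of the $V_j$ are given by

$$H_n(v)=\frac nm\,P\{g_0-Z_1\le tv\},\qquad Q_n(s)=\inf\{v:H_n(v)\ge s\},\qquad q_j=Q_n(j).$$

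## 3 Main results

Both limit laws come from one integration of (1.2). Let $\langle\cdot\rangle$ denote the average over $x\in[x_0-h,x_0+h]$, and on that interval put

$$d(x)=\frac{g(x)-g_0}{t},\qquad \omega(x)=t^{\alpha(x)-\alpha_0}.$$

Assume (1.1), (1.2), A1, A4 and

$$t\to0,\qquad h/t\to0,\qquad \sup|d|\to0.\tag{3.1}$$

Then $h|\log t|\to0$. Hence $\omega=1+O(L_\alpha h|\log t|)\to1$ and $t^{\beta(x)}=O(t^{\beta_0})$, uniformly in the strip. By (1.2), uniformly in the strip and for bounded $w>0$,

$$\frac{2nht}{m}\,f\big(x,g(x)-tw\big)=\rho\,\omega(x)\,w^{\alpha(x)}\{1+O(\eta)\},\qquad \eta=h+t^{\beta_0}+L_2t.$$

Let $v$ range over a compact interval in $(0,\infty)$. For large $n$ we have $g_0-tv>0$, so only points in the strip contribute to $H_n(v)$. Thus $H_n(v)$ is obtained by integrating the last display over $0<w<v+d(x)$ and averaging over $x$. Its density $H_n'(v)$ is obtained by setting $w=v+d(x)$ and averaging. Since $v+d$ stays away from $0$ and $\infty$, replacing $\alpha(x)$ by $\alpha_0$ in the results, while keeping $\omega$, costs a factor $1+O(h)$. Therefore, uniformly in $v$,

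$$H_n(v)=\big\langle\omega\,(v+d)^\rho\big\rangle+O(\eta)\;\to\; v^\rho,\qquad H_n'(v)\to\rho v^{\rho-1}.\tag{3.2}$$

### 3.1 Asymptotic distribution of the maximum estimator

**Theorem 3.1.**
*Assume (1.1), (1.2), A1 and A4. Let $h\to0$, $nh\to\infty$, $nh^{2+\alpha_0}\to0$ and*

$$(nh)^{1/\rho}\sup_{|x-x_0|\le h}|g(x)-g_0|\to0.\tag{3.3}$$

*Then for every $z<0$,*

$$P\big\{(nh)^{1/\rho}(Z_{n,n}-g_0)\le z\big\}\to\exp\{-2a_0(-z)^\rho/\rho\}.$$

**Remark 1.** Condition (3.3) follows from the other conditions when $g$ is Lipschitz at $x_0$. GP assume only A2 in its place, which is not enough; see Model 3 in Section 4.

**Proof of Theorem 3.1.**
Take $m=1$, so that the assumptions give (3.1). With $v=-z(2a_0/\rho)^{1/\rho}$, the probability equals $\{1-H_n(v)/n\}^n$ for large $n$. By (3.2) it tends to $\exp(-v^\rho)$. □

### 3.2 Asymptotic distribution of the endpoint estimator

The hypotheses of the next theorem are exactly those of GP's Theorem 3.2.

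**Theorem 3.2.**
*Assume (1.1), (1.2), A1, A3 and A4. Let $m<n/4$, $m\to\infty$, $m/n\to0$, $h\to0$ and*

$$\frac{nh^{2+\alpha_0}}{m}\to0,\qquad \sqrt m\,h\to0,\qquad \frac{m^{(1+\alpha_0+2\beta_0)/(2\beta_0)}}{nh}\to0.\tag{3.4}$$

*Put $b_n=\Phi(q_1,q_2,q_4)$ and $\lambda=|g'(x_0)|\,h/t$. Then*

$$\frac{Z_{n,n-m}-Z_{n,n-2m}}{t}\xrightarrow{\ P\ }r-1,\tag{3.5}$$

$$\sqrt m\,(T_n-b_n)\xrightarrow{\ D\ }N(0,\sigma^2),\qquad \sigma^2=\frac{3r^4}{4\rho^2(r-1)^6},\tag{3.6}$$

$$b_n=O(\varepsilon_n)+o(m^{-1/2}),\qquad \varepsilon_n=|\alpha_0|\lambda^2+L_\alpha\lambda h|\log t|+L_2t.\tag{3.7}$$

*The centred limit*

$$\sqrt m\,T_n\xrightarrow{\ D\ }N(0,\sigma^2)\tag{3.8}$$

*holds if and only if $\sqrt m\,(q_2^2-q_1q_4)\to0$. In particular it holds if $\sqrt m\,\varepsilon_n\to0$.*

**Remark 2.** GP assert (3.5) and (3.8). Their variance $12\rho^{-2}(r-1)^{-6}4^{-2\alpha_0/\rho}$ equals $\sigma^2$, because $4^{2\alpha_0/\rho}=16/r^4$. Their case $\beta_0=\infty$, meaning no remainder in (1.2), is included: read $t^{\beta_0}$ as $0$ and the last condition in (3.4) as $m/(nh)\to0$.

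**Remark 3.** Since $\varepsilon_n=O(h^2/t^2+t)$, the extra condition $\sqrt m\,(h^2/t^2+t)\to0$ always gives (3.8). No extra rate condition is needed if both of the following hold:

- $g'(x_0)=0$ or $\alpha\equiv0$;
- $\beta_0\le1$ or $a$ does not depend on $y$.

**Proof of Theorem 3.2.**
By the definition of $t$, conditions (3.4) say that

$$h/t\to0,\qquad \sqrt m\,h\to0,\qquad \sqrt m\,t^{\beta_0}\to0.$$

Also $\sup|d|=O(h/t)$ by A3. So (3.1) and (3.2) hold.

*The limit law.* We use the following standard fact (Reiss (1989), Corollary 1.6.9). If $S_k$ are the partial sums of independent standard exponential variables, then $(S_k/S_{n+1})_{k\le n}$ is distributed as an ordered uniform sample of size $n$. Since $V_j$ is the $(jm+1)$th smallest of the variables $(g_0-Z_i)/t$, the quantile transform lets us take

$$V_j=Q_n(s_j),\qquad s_j=\frac{S_{jm+1}}{m}\cdot\frac{n}{S_{n+1}}.$$

The last factor is $1+O_P(n^{-1/2})=1+o_P(m^{-1/2})$. The central limit theorem, applied to four blocks of $m$ exponentials, gives jointly in $j$

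$$\sqrt m\,(s_j-j)\xrightarrow{\ D\ }W_j:=N_1+\dots+N_j,$$

where $N_1,\dots,N_4$ are independent standard normal variables.

As $H_n$ is monotone and tends to $v^\rho$, we have $q_j\to j^{1/\rho}$, and $V_j\to j^{1/\rho}$ in probability. These limits are $1,r,r^2$, which proves (3.5). By (3.2), with probability tending to one,

$$s_j-j=H_n(V_j)-H_n(q_j)=\{\rho j^{1-1/\rho}+o_P(1)\}(V_j-q_j).$$

Hence $\sqrt m\,(V_j-q_j)$ converges jointly in distribution to $j^{1/\rho}W_j/(\rho j)$. Now (2.2), (2.3) and the mean value theorem give

$$\sqrt m\,(T_n-b_n)\xrightarrow{\ D\ }\frac{r^2}{\rho(r-1)^3}\Big(-W_1+W_2-\frac{W_4}{4}\Big).$$

The bracket equals $(3N_2-N_1-N_3-N_4)/4$ and has variance $3/4$. This proves (3.6).

*The centring.* By A3, $d(x)=g'(x_0)(x-x_0)/t+O(h^2/t)$, and $h^2/t=o(h)$. The linear term averages to zero, so

$$\sup|d|\le\lambda+O(h),\qquad \langle\omega d\rangle=\langle d\rangle+\langle(\omega-1)d\rangle=O(h+L_\alpha\lambda h|\log t|).$$

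Insert $(v+d)^\rho=v^\rho+\rho v^{\rho-1}d+O(|\alpha_0|d^2)$ in (3.2) and take $v=q_j$. This gives

$$j=H_n(q_j)=\langle\omega\rangle\,q_j^\rho+O(\varepsilon_n)+o(m^{-1/2}).$$

So $\langle\omega\rangle^{1/\rho}(q_1,q_2,q_4)$ lies within $O(\varepsilon_n)+o(m^{-1/2})$ of $(1,r,r^2)$. Scale invariance of $\Phi$ and (2.3) yield (3.7).

Finally, given (3.6), the limit (3.8) is equivalent to $\sqrt m\,b_n\to0$. The denominator of $b_n$ in (2.2) tends to $(r-1)^3>0$, which gives the stated criterion. □

## 4 Counterexamples

This section shows that the changes to GP's statements are needed. It is not used in the proofs above.

In each model $x_0=0$, and $X$ has a positive Lipschitz density $p$ equal to $1$ near $0$. We set $Y=g(X)-R$, with $R>0$ independent of $X$. The remainder in (1.2) vanishes near the boundary, so any constant $\beta$ is admissible. Formulas for $H_n$ hold on compact subsets of $(0,\infty)$ for large $n$.

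### 4.1 The endpoint estimator

**Model 1 (a sloping boundary).** Let $g$ satisfy A1 and A3, with $g(x)=1+x$ near $0$. Let $R$ have density $2w$ on $(0,1)$. Then $a(x,y)=2p(x)$ and $\alpha\equiv1$. Take $\beta\equiv1$, $h=n^{-1/4}$ and $m=\lfloor n^{1/3}\rfloor$. All three quantities in (3.4) are of order $n^{-1/12}$, so every hypothesis holds.

Here $t^2=m/(2nh)$ and

$$H_n(v)=\frac nm\int_{-h}^h(tv+x)^2\,dx=v^2+\delta,\qquad \delta=\frac{h^2}{3t^2}\sim\frac23\,n^{-1/12}.$$

Thus $q_j^2=j-\delta$ and $q_2^4-q_1^2q_4^2=\delta$, so $q_2^2-q_1q_4\sim\delta/4$. Since $\sqrt m\,\delta\to\infty$, (3.6) shows that $\sqrt m\,T_n\to+\infty$ in probability.

**Model 2 (a coefficient depending on $y$).** Let $g\equiv1$ and let $R$ be standard exponential. Then $a(x,y)=p(x)e^{-|1-y|}$ and $\alpha\equiv0$. Take $\beta\equiv2$, $h=n^{-1/2}$ and $m=\lfloor n^{3/8}\rfloor$. The quantities in (3.4) have orders $n^{-3/8}$, $n^{-5/16}$ and $n^{-1/32}$, so again every hypothesis holds.

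Here $t\sim n^{-1/8}/2$ and $H_n(v)=(1-e^{-tv})/t$. Thus $q_j=j+j^2t/2+O(t^2)$ and $q_2^2-q_1q_4\sim-2t$. Since $\sqrt m\,t\to\infty$, we get $\sqrt m\,T_n\to-\infty$ in probability.

**Remark 4.** Both effects are lost in GP's evaluation of $EG_n(v)$, which is our $H_n(v)$. A factor $1+o(1)$ depending on $x$ is dropped from an integral whose leading term then cancels, and this loses the term in $\lambda^2$. Also, $a(x,y)$ is replaced by $a(x,g_0)$ with a stated error of order $h$, although $|y-g_0|$ is of order $t$.

**Remark 5.** Model 1 is typical. In the setting of Theorem 3.2, suppose that $\alpha_0g'(x_0)\ne0$ and $L_2\sqrt m\,t\to0$. Then $\langle d^2\rangle=\lambda^2/3+O(h)$ and $\lambda h|\log t|=o(\lambda^2)$. Keeping the quadratic term of $(v+d)^\rho$ in the proof gives

$$j=\langle\omega\rangle\,q_j^\rho\Big\{1+\frac{\rho\alpha_0\lambda^2}{6q_j^2}+o(\lambda^2)+o(m^{-1/2})\Big\}.$$

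Taking logarithms,

$$\log\frac{q_2^2}{q_1q_4}=\frac{\alpha_0}{6}(1-r^{-2})^2\lambda^2+o(\lambda^2)+o(m^{-1/2}).$$

In this case, therefore, (3.8) holds if and only if $\sqrt m\,h^2/t^2\to0$.

### 4.2 The maximum estimator

**Model 3 (a cusp).** Let $g(x)=1+|x|^{1/2}$ and let $R$ be uniform on $(0,1)$, so that $a(x,y)=p(x)$ and $\alpha\equiv0$. Take $h=n^{-3/5}$. Then A1, A2 and A4 hold, $nh\to\infty$ and $nh^2\to0$. However,

$$nP\{Z_1>g_0\}=\tfrac43\,nh^{3/2}\to\infty,$$

so $P\{Z_{n,n}\le g_0\}\to0$. Hence continuity of $g$ cannot replace (3.3) in Theorem 3.1.
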